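# The Oracle Property of Adaptive Elastic Net Logistic Regression up to the Separation Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***Hua, Zhao and Lian proved the oracle property of adaptive elastic net logistic regression (AEN-LR) for a fixed dimension and a fixed positive definite Fisher information. We let the dimension $d$, the number $s$ of active variables and the coefficient norm $B$ all grow with the sample size $n$, so that the information may tend to zero. For sub-Gaussian designs that are regular near the decision boundary, a reweighted AEN-LR has the oracle property when $Bs^2=o(n)$ and a minimum signal condition holds. For Gaussian designs with unknown covariance, this growth condition is necessary for the estimator itself. However, multiplying the estimator by one data-driven number gives the oracle property for $Bs=o(n)$. The oracle maximum likelihood estimator ceases to exist when $n$ is a small multiple of $Bs$. We also find its leading bias, which confirms a conjecture of Chen and Mazumdar in the range $Bs=o(n)$.***

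**Keywords:** Logistic regression, Adaptive elastic net, Oracle properties, Strong signals, Separation

## 1. Introduction

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^d\times\{0,1\}$, $d\ge2$, with $P(y=1\mid x)=\sigma(x^T\beta_0)$ and $\sigma(t)=1/(1+e^{-t})$. The logistic loss is

$$l(b)=\sum_{i=1}^n\big\{\log(1+e^{x_i^Tb})-y_ix_i^Tb\big\}.\tag{1}$$

Write $A=\{j:\beta_{0j}\neq0\}$, $s=|A|\ge1$ and $B=\max(1,\|\beta_0\|)$. An estimator has the oracle property [2] if it selects $A$ and is asymptotically normal with the inverse Fisher information of the true submodel as its covariance.

Zou [3] proved this property for the adaptive lasso. Zou and Zhang [5] combined that penalty with the elastic net [4] in linear models, and Hua, Zhao and Lian [1] treated the logistic case with $d$ and $\beta_0$ fixed. Concave and multi-stage penalties allow $d\gg n$ [6–9]. This theory has two limitations.

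a) It relies on curvature that is bounded below. For a Gaussian design the information has one eigenvalue of order $B^{-3}$, and the others are of order $B^{-1}$. Even the model with $s\to\infty$ coefficients equal to $\pm1$ is therefore excluded.

b) Even for bounded $B$, centered normality of likelihood estimators generally breaks down at $s\asymp\sqrt n$ [10, 11]. The jackknife moves this limit to about $n^{2/3}$ [11]. For Gaussian designs with $B$ and $s/n$ fixed, the maximum likelihood estimator (MLE) is inflated by a scalar factor [12, 13].

For growing $B$, the closest results are error rates. Hsu and Mazumdar [14] and Matsumoto and Mazumdar [15] estimate the direction of $\beta_0$. Chardon, Lerasle and Mourtada [16] show that the Gaussian-design MLE in dimension $s$ exists with high probability if $n\ge CBs$, and fails to exist with probability at least $1/2$ if $n\le cBs$. We call $n\asymp Bs$ the separation boundary. For known support and identity covariance, Chen and Mazumdar [17] construct a rate-optimal estimator of $B$. They conjecture that the norm of the MLE has a bias of order $B^2s/n$.

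Our aim is the efficient limit law in this regime, with unknown support and covariance. Section 2 defines the estimators. Section 3 proves the oracle property for $Bs^2=o(n)$ under general designs and for $Bs=o(n)$ under Gaussian designs, and then studies sharpness. Section 4 concludes.

## 2. The Reweighted Adaptive Elastic Net Logistic Regression

Given weights $w_j\in[0,\infty]$, an AEN-LR fit is the minimizer of

$$F(b)=l(b)+\lambda_1\sum_{j=1}^dw_j|b_j|+\lambda_2\|b\|^2.\tag{2}$$

An infinite weight forces $b_j=0$. When $B$ is large, a penalty changes the length of the fit much more than its direction. We therefore compute the weights from $\nu(b)=b/\max(1,\|b\|)$. Repeated reweighting follows [7, 8], and working at a sequence of shrinking scales is related to margin-based localization [18].

**Definition 1.** Fix $\theta\in(0,1]$ and $a,\gamma,\lambda_2>0$. Put $p^0=0$, $K=\lceil2\log_2n\rceil$ and $t_k=\max(\theta,2^{1-k})$. For $k=1,\dots,K$, let $p^k=\nu(b)$, where $b$ minimizes (2) with

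$$\lambda_1=a^4nt_k,\qquad w_j=\min\{1,(t_k/|p_j^{k-1}|)^\gamma\}.$$

The estimate $\hat\beta$ minimizes (2) with $\lambda_1=a^4n\theta$ and $w_j=(\theta/|p^K_j|)^\gamma$.

The first fit is an ordinary elastic net. The last is the estimator of [1] with pilot $p^K$.

**Definition 2.** Assume for convenience that $4$ divides $n$, and split the sample into four equal folds, indexed modulo 4. Let $b_k$ be the MLE on fold $k$ using the variables selected by $\hat\beta$. For a given $k$, let $S_{jj'}$ be the average of $(x_i^Tb_j)(x_i^Tb_{j'})$ over fold $k+1$, and put

$$\hat\omega_k=S_{kk}-S_{k,k+2}S_{k,k+3}/S_{k+2,k+3},$$

$$\Psi_k(\phi,\omega)=\sum_{i\in\text{fold }k+1}\{y_i-\sigma(T_i)\}T_i,\qquad T_i=\phi\,x_i^Tb_k+(y_i-\tfrac12)\phi^2\omega .$$

Let $\phi_k$ be the root of $\Psi_k(\cdot,\hat\omega_k)$ closest to 1. The rescaled estimate is $\hat\phi\hat\beta$, where

$$\hat\phi=\frac{\operatorname{sgn}(\hat\beta)^T\bar b}{\|\hat\beta\|_1},\qquad \bar b=\frac14\sum_{k=1}^4\phi_kb_k .$$

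If any of these quantities is undefined, set $\hat\phi=1$.

Here $x^Tb_k$ is treated as a noisy measurement of the true logit. The formula for $\hat\omega_k$ is the triple collocation estimate of a noise variance [20], and $\Psi_k$ is a conditional score of Stefanski and Carroll [19]. Refitting the length on fresh data, with a correction for the error in the direction, is also the plan of [17]. Their correction is different and uses the known covariance.

## 3. The Properties of AEN-LR

Put $N=n/B$, $u=\beta_0/\|\beta_0\|$, $z=u^Tx$, $\eta=x^T\beta_0$, $r=y-\sigma(\eta)$ and $\tilde y=2y-1$. The Fisher information is $I=E[\sigma'(\eta)xx^T]$, and $I_A$ is its $A\times A$ block. We identify $\mathbb R^A$ with the vectors supported on $A$. For $R\ge1$ define

$$v^\perp=v-(u^Tv)u,\qquad |v|_R^2=\|v^\perp\|^2+(u^Tv)^2/R^2,$$

and let $|g|_*=\sup\{g^Tv:v\in\mathbb R^A,\ |v|_B\le1\}$. Finally, let $\Lambda\ge\max(1,\log d)$ be any sequence tending to infinity.

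### 3.1 Oracle properties

The model may change with $n$, but the constant $\kappa\ge1$ in the following conditions may not.

**(A1)** For all unit $v$ and $t\ge1/B$: $\;E[e^{(v^Tx)^2/\kappa^2}1\{|z|\le t\}]\le\kappa\min(t,1)$.

**(A2)** For all $v$: $\;P(|z|\le\kappa/B,\ |v^Tx|\ge|v|_B/\kappa)\ge1/(\kappa B)$.

**(A3)** For all unit $v\perp u$ and $\kappa\le R\le B$:
$$P\big(|z|\le\kappa/R,\ \operatorname{sgn}(z)(Rz+v^Tx)\le-1/\kappa\big)\ge1/(\kappa R).$$

**(A4)** $\min_{j\in A}|\beta_{0j}|\ge6B\theta$ and $\theta\ge C_0\big(\sqrt{\Lambda/(nB)}+\sqrt s\,\Lambda/n\big)$.

**(A5)** $\gamma\ge6\log_2n$ and $n^{-2}\le\lambda_2\le\max(n^{-2},\sqrt N/B^2)$.

Conditions (A1)–(A3) are variants of the margin conditions in [16]. For bounded $B$ they hold whenever $x$ is sub-Gaussian and $E[xx^T]$ is bounded below. Indeed, (A2) then follows from the Paley–Zygmund inequality, and (A3) is void for $\kappa>B$.

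For arbitrary $B$, (A2) and (A3) hold if the pairs $(z,v^Tx)$, for unit $v\perp u$, have densities bounded below on a fixed neighborhood of the origin. The reason is that $(Rz,v^Tx)$ then has density at least $c/R$ near the origin. Thus all three conditions hold for $N(0,\Sigma)$ with eigenvalues bounded away from $0$ and $\infty$ (for (A1), condition on $z$). They also hold for mixtures of such laws with bounded shifts.

**Theorem 1 (Oracle properties).** There are constants $a$, $C_0$ and $C$, depending only on $\kappa$, such that under (A1)–(A5):

1. *Asymptotic normality.* If $Bs^2/n\to0$ and $\lambda_2B^2/\sqrt N\to0$, then for every deterministic sequence of unit vectors $\mathbf e\in\mathbb R^A$,
$$\sqrt n\,\mathbf e^TI_A^{1/2}(\hat\beta_A-\beta_{0A})\xrightarrow{d}N(0,1).\tag{3}$$
2. *Sparsity.* If $\theta\ge C_0s/n$, then $P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\ge1-Ce^{-\Lambda}$.

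The extra condition in part 2 follows from (A4) when $Bs^2\le n$. The choice $\lambda_2=n^{-2}$ is always admissible.

**Proof.** The constants $c,C,c_1,C_1,C_2$ depend only on $\kappa$. We choose $a$ small after them, and $C_0$ large last.

*Step 1: moments and linearization.* Summing (A1) over the shells $k-1\le R|z|<k$ gives

$$E\big[e^{-R|z|/4}e^{(v^Tx)^2/\kappa^2}\big]\le C/R\qquad(1\le R\le B,\ \|v\|\le1).\tag{4}$$

Let $v,v',v''$ have $|\cdot|_B$-norm at most 1, let $|h|_B\le1/2$, and put $W=\sigma'(\eta+x^Th)$. We claim that for $k\ge1$,

$$E|r\,v^Tx|^k+E|W\,v^Tx\,v'^Tx|^k\le C^kk!/B,\qquad E|W\,v^Tx\,v'^Tx\,v''^Tx|\le C/B.\tag{5}$$

For $B=1$ this follows from sub-Gaussianity. For $B>1$ put $\xi_v=x^Tv^\perp$. Then $|v^Tx|\le|\eta|+|\xi_v|$ and $E(|r|^k\mid x)\le2e^{-|\eta|}$. Also $|\eta|\le2|\eta+x^Th|+2|\xi_h|$, so

$$W\le\min(1,e^{-|\eta|/2+|\xi_h|}),\qquad W^{1/4}|\eta|\le C+2|\xi_h|.$$

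Consequently $|W\,v^Tx\,v'^Tx|^k\le C^kW^{1/2}(1+\xi_h^2+\xi_v^2+\xi_{v'}^2)^k$. Now (5) follows from (4) and Hölder's inequality.

By (5) and (A2),

$$v^TIv\asymp|v|_B^2/B\quad\text{for all }v.\tag{6}$$

Let $G=\sum_ir_ix_i=-\nabla l(\beta_0)$. For fixed $|v|_B\le1$, Bernstein's inequality gives

$$P\big(|G^Tv|>C(\sqrt{N\zeta}+\zeta)\big)\le2e^{-\zeta}.\tag{7}$$

Next let $\zeta\ge1$, $s+\zeta\le N$, $\rho\le1/2$ and $0<\epsilon\le1$, and fix $|v|_B\le1$. With probability at least $1-Ce^{-2s-\zeta}$,

$$\big|v^T\{\nabla l(\beta_0+h)-\nabla l(\beta_0+h')-nI(h-h')\}\big|\le C\sqrt\epsilon\,\big(\rho\sqrt{N(s+\zeta)}+N\rho^2\big)\tag{8}$$

for all $h,h'\in\mathbb R^A$ with $|h|_B,|h'|_B\le\rho$ and $|h-h'|_B\le\epsilon\rho$.

To see this, note that the expression inside the absolute value has mean $O(\epsilon N\rho^2)$, by (5) and $|\sigma''|\le\sigma'$. For a fixed pair, (5) and Bernstein's inequality bound its centered part by $C|h-h'|_B(\sqrt{Nq}+q)$, except with probability $2e^{-q}$. Take $2^{-j}\rho$-nets of the ball, of size at most $(3\cdot2^j)^s$. Apply the bound with $q=C(j+1)(s+\zeta)$ to all pairs of points from nets $j$ and $j+1$. Chaining from the level $2^{-j}\asymp\epsilon$ proves (8), because $\sum_{2^{-j}\le\epsilon}(j+1)2^{-j}\le C\sqrt\epsilon$.

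*Step 2: observations near the decision boundary.* This is a localized form of the small-ball method [21]. Let $1\le R\le B$, let $M=0$ or $M\ge1$, and put

$$V(R,M)=\{v:|v|_R\le1,\ \|v_{A^c}\|_1\le M\}.$$

Let $f(t;z,y)\in[0,1]$ be $2\kappa$-Lipschitz in $t$ and zero for $|z|>\kappa/R$. If $n/R\ge C_\epsilon(s+M^2\Lambda)$, then with probability at least $1-2e^{-c_\epsilon n/R}$,

$$\sup_{v\in V(R,M)}\Big|\sum_if(v^Tx_i;z_i,y_i)-nEf(v^Tx;z,y)\Big|\le\epsilon n/R.\tag{9}$$

Indeed, (A1) gives $E[|v^Tx|^k1\{|z|\le\kappa/R\}]\le C^kk!/R$ for $|v|_R\le1$. Let $g=\sum_i\pm x_i1\{|z_i|\le\kappa/R\}$, with independent random signs, and let $Z$ be the supremum in (9). Symmetrization and contraction give

$$EZ\le C\sqrt{n/R}+CE\sup_vg^Tv\le C\sqrt{ns/R}+CM\big(\sqrt{n\Lambda/R}+\Lambda\big).$$

The last step uses a $|\cdot|_R$-orthonormal basis on $A$, and Bernstein's inequality for $\|g_{A^c}\|_\infty$. Each summand in (9) has variance at most $\kappa^2/R$. Bousquet's inequality [22] therefore gives $Z\le2EZ+\kappa\sqrt{2nq/R}+2q$, except with probability $2e^{-q}$. This proves (9).

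Write $D(b,h)=l(b+h)-l(b)-\nabla l(b)^Th$. If $N\ge C(s+M^2\Lambda)$, then with probability at least $1-Ce^{-cN}$,

$$D(b,h)\ge cN|h|_B^2\tag{10}$$

whenever $b\in\mathbb R^A$, $|b|_B\le2$, $|h|_B\le1$ and $\|h_{A^c}\|_1\le M|h|_B$.

To prove this, apply (9) with $R=B$ to two ramp functions of $|t|$. Among the indices with $|z_i|\le\kappa/B$, at least $N/(2\kappa)$ satisfy $|x_i^Th|\ge|h|_B/(2\kappa)$, by (A2). At most $N/(4\kappa)$ satisfy $|x_i^Tb|>C$, by (A1). Each remaining index of the first kind contributes at least $c|h|_B^2$ to $D$, and all other contributions are nonnegative.

*Step 3: the oracle estimator.* Let $b^\circ=\beta_0+h^\circ$ minimize $l(b)+\lambda_2\|b\|^2$ over $\mathbb R^A$, and put $\Delta=(nI_A)^{-1}G_A$. Suppose $N\ge C(s+\zeta)$ and $0\le\lambda_2B^2\le\sqrt N$. Then with probability at least $1-Ce^{-\zeta}$, $b^\circ$ exists, is unique, and satisfies

$$|h^\circ|_B\le C\sqrt{\frac{s+\zeta}N},\qquad|h^\circ-\Delta|_B\le C\,\frac{s+\zeta+\lambda_2B^2}N.\tag{11}$$

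For the first bound, (7) and a $1/2$-net give $|G|_*\le C\sqrt{N(s+\zeta)}$. By (10) with $M=0$, moving from $\beta_0$ to $\beta_0+h$, $|h|_B\le1$, increases the objective by at least $cN|h|_B^2-(|G|_*+2\lambda_2B^2)|h|_B$. Convexity gives existence and the bound, and (10) gives uniqueness. For the second bound, apply (8) with $h'=0$ on a $1/2$-net of vectors $v$. The stationarity equation becomes $|nI_Ah^\circ-G_A+2\lambda_2b^\circ|_*\le C(s+\zeta)$, and (6) applies.

Under the conditions of part 1, (6) and (11) show that

$$\big\|\sqrt nI_A^{1/2}h^\circ-(nI_A)^{-1/2}G_A\big\|=o_p(1).$$

The sum $\mathbf e^T(nI_A)^{-1/2}G_A$ has variance 1, and its Lyapunov ratio is $O(N^{-1/2})$ by (5) and (6). Hence (3) holds for $b^\circ$. It remains to prove part 2 and to show that $\hat\beta$ is close to $b^\circ$.

Assume from now on that $\theta\ge C_0s/n$. Put $\bar u=\beta_0/B$ and

$$U=\{v\in\mathbb R^A:|v_j-\bar u_j|\le|\bar u_j|/2\text{ for all }j\}.$$

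On $A$, every member of $U$ has the correct signs and has entries of size at least $3\theta$. A direct calculation shows that for $v\in\mathbb R^A$,

$$|\alpha-1|\le\tfrac1{20},\quad\|v\|\le\tfrac1{20},\quad\|v\|_\infty\le B\theta\quad\Longrightarrow\quad\nu(\alpha\beta_0+v)\in U.\tag{12}$$

We claim that if $B<1/(a\theta)$, then with probability at least $1-Ce^{-\Lambda}$,

$$|h^\circ|_B\le\tfrac14,\qquad\max_{j\notin A}|\partial_jl(b^\circ)|\le\tfrac12a^4n\theta,\qquad\nu(b^\circ)\in U.\tag{13}$$

In this case $N>an\theta\ge aC_0(s+\Lambda)/2$. So (11) applies with $\zeta=2\Lambda$ and gives the first assertion.

For $j\notin A$ put $v_j=e_j-I_A^{-1}I_{Aj}$, where $e_j$ is the $j$th coordinate vector. Since $v_j^TIv_j\le I_{jj}$, we have $|v_j|_B\le C$. By (8) and a union bound over $j$,

$$\partial_jl(b^\circ)=-G^Tv_j+ne_j^TI(h^\circ-\Delta)+O(s+\Lambda).$$

By (7) and (11), this is at most $C(\sqrt{N\Lambda}+s+\Lambda)\le Cn\theta/C_0$ in absolute value.

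Finally, write $b^\circ=\alpha\beta_0+v$, with $v=(h^\circ)^\perp$ if $B>1$ and $v=h^\circ$ otherwise. Each coordinate of $v$ equals $g^Th^\circ$ for a fixed $g$ with $|g|_*\le1$. Thus (7) and (11) give

$$\|v\|_\infty\le C\big(\sqrt{\Lambda/N}+(s+\Lambda)/N\big)\le B\theta,$$

and (12) completes the proof of (13).

*Step 4: each reweighting halves the error.* Steps 4 and 5 use the hypothesis $\theta\ge C_0s/n$ only through (13) and the inequality $\max(N,n\theta)\ge C_0s$.

Let $k_0$ be the first index with $t_k=\theta$. Put $m_k=s$ for $k\le k_0$, and $m_k=\max(1,4^{k_0-k}s)$ afterwards. Put $\delta_k=t_k\sqrt{m_k}$. Then $\delta_{k+1}\ge\delta_k/2$ and $\operatorname{dist}(p^0,U)\le\delta_1$. Since (A4) implies $s\le n$ and $\theta\ge C_0/n$, we also have $\delta_K=\theta$. We prove that

$$\operatorname{dist}(p^{k-1},U)\le\delta_k\quad\Longrightarrow\quad\operatorname{dist}(p^k,U)\le\delta_k/2.\tag{14}$$

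Drop the index $k$, write $p=p^{k-1}$, and call the new fit $\hat b$. The conclusion is trivial for $\delta\ge4$, so assume $\delta<4$.

At most $m$ indices outside $A$ have $w_j<1$, because each has $|p_j|>t$. The set $J=\{j\in A:|p_j|<2t\}$ also has at most $m$ elements. Indeed, either $m=s$, or $t=\theta$ and each such $p_j$ differs by more than $\theta$ from the corresponding entry of any member of $U$. Comparing with the nearest point of $U$ gives $\sum_J|\bar u_j|\le2(2tm+\sqrt m\,\delta)=6tm$. On $A\setminus J$ we have $w_j\le n^{-6}$. Therefore

$$\|w_A\|\le2\sqrt m,\qquad\sum_{j\in A}w_j|\bar u_j|\le7tm.\tag{15}$$

Put $R=1/(a\delta)$. By (A4) and $\max(N,n\theta)\ge C_0s$,

$$n/\min(R,B)\ge aC_0(s+m\Lambda)/2.\tag{16}$$

*Case $R\le B$.* Here $B\ge R>1/(4a)$, so $\bar u=u$. Since $E(e^{-\tilde yRz/2}\mid z)\le2e^{-R|z|/2}$, (4) gives $Ee^{l(Ru)/2}\le(1+C/R)^n$. Hence

$$P\big(l(Ru)>Cn/R\big)\le e^{-n/R}.\tag{17}$$

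This bound is valid for every $R\in[1,\|\beta_0\|]$. By (A5) and $R\le\min(B,n)$, we have $\lambda_2R^2\le n/R$. By (15), the weighted penalty at $Ru$ is at most $7a^2n/R$. Thus $F(\hat b)\le F(Ru)\le C_1n/R$.

Put $Q=R/C_2$, with $C_2>1$ chosen below. For small $a$ we have $Q\ge\kappa$. Consider the open convex set

$$\mathcal G=\{\alpha(u+v/Q):\alpha>Q,\ v\perp u,\ \|v\|<1\},$$

which contains $Ru$. Suppose $\hat b\notin\mathcal G$. The segment from $Ru$ to $\hat b$ then meets the boundary of $\mathcal G$ at a point $b=\alpha(u+v/Q)$ with $F(b)\le C_1n/R$. Since $|v_j|\le|b_j|$ outside $A$,

$$\|v_{A^c}\|_1\le\sqrt m+C_1n/(R\lambda_1)=(1+C_1a^{-3})\sqrt m.$$

So (9) applies at scale $Q$, by (16). There are two kinds of boundary point.

- If $\|v\|=1$, each loss term is at least $\log2$ times
$$1\{|z|\le\kappa/Q\}\min\big(1,[-\kappa\tilde y(Qz+v^Tx)]_+\big).$$
This has mean at least $1/(2\kappa Q)$, by (A3) and because $P(\tilde y=\operatorname{sgn}z\mid x)\ge1/2$ for $z\ne0$.
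- If $\alpha=Q$, each loss term is at least $1\{|z|\le\kappa/Q\}\log(1+e^{-\kappa-|v^Tx|})$. The band $|z|\le\kappa/Q$ has probability at least $1/(\kappa Q)$ by (A3). By (A1), $|v^Tx|\le C$ on at least half of it. So the mean is at least $c/Q$.

In both cases $l(b)\ge c_1n/Q=c_1C_2n/R$, which is a contradiction once $C_2>C_1/c_1$. Hence $\hat b\in\mathcal G$, and

$$\|\nu(\hat b)-u\|\le1/Q=C_2a\delta\le\delta/2.$$

*Case $R>B$.* Now $B<1/(a\theta)$, so (13) is available. Let $h=\hat b-b^\circ$, scaled down to $|h|_B=1$ if it is longer. Convexity gives $F(b^\circ+h)\le F(b^\circ)$. Using stationarity on $A$, (13) and (15), we obtain

$$D(b^\circ,h)+\frac{\lambda_1}2\|h_{A^c}\|_1\le\lambda_1\big(3\sqrt m+7tmB\big)|h|_B\le\frac{10\lambda_1\sqrt m}a|h|_B.$$

For $B>1$ the first inequality uses $|h_j|\le|h_j^\perp|+B|h|_B|u_j|$. For $B=1$, Cauchy–Schwarz suffices.

By (16), we may apply (10) with $M=20\sqrt m/a$. This gives $|h|_B\le Ca^3B\delta\le Ca^2\le1/4$, so no scaling took place. Moreover,

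$$\|\nu(\hat b)-\nu(b^\circ)\|\le C|h|_B/B\le\delta/2.$$

For $B\le2$ the first inequality holds because $\nu$ is 1-Lipschitz. For $B>2$, both points satisfy $u^Tb\ge B/2$ and $\|b^\perp\|\le1/2$, and we also use $\nu(b)=\nu(u+b^\perp/u^Tb)$. Since $\nu(b^\circ)\in U$, (14) follows.

None of the events used above depends on the weights. In the second case one event (10), with the largest $M$ that occurs, serves all steps. In the first case the distinct values of $n/R$ are at least $aC_0\Lambda/2$, and they halve at all but two steps. The total failure probability is therefore at most $Ce^{-\Lambda}$.

*Step 5: the last fit.* By (14), $\operatorname{dist}(p^K,U)\le\theta/2$. The final weights are thus at least $n^6$ outside $A$ and at most $n^{-6}$ on $A$. With probability at least $1-e^{-\Lambda}$, all partial derivatives of $l$ are bounded by $\max_j\sum_i|x_{ij}|\le Cn$. The KKT conditions then force $\hat\beta_{A^c}=0$. Strong convexity of the ridge term gives

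$$\|\hat\beta-b^\circ\|\le\lambda_1\|w_A\|/(2\lambda_2)\le n^{-2}.\tag{18}$$

Also $\nu(b^\circ)\in U$. For $B<1/(a\theta)$ this is (13). Otherwise it follows from the first case of Step 4, applied within $\mathbb R^A$ with zero weights, $t=\theta$ and $m=1$. Since $3\theta>n^{-2}$, part 2 follows. Finally, (18) transfers (3) from $b^\circ$ to $\hat\beta$. ∎

### 3.2 Oracle properties up to the separation boundary

**Theorem 2 (Rescaled AEN-LR).** Let $x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues bounded away from $0$ and $\infty$. Assume $\|\beta_0\|\ge1$, (A4), (A5) and $\lambda_2\le B^{-2}$, with suitable $a$ and $C_0$ depending only on the eigenvalue bounds. If $Bs/n\to0$, then:

1. *Asymptotic normality.* For every deterministic sequence of unit vectors $\mathbf e\in\mathbb R^A$,
$$\sqrt n\,\mathbf e^TI_A^{1/2}(\hat\phi\hat\beta_A-\beta_{0A})\xrightarrow{d}N(0,1).$$
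2. *Sparsity.* $P\big(\operatorname{sgn}(\hat\phi\hat\beta)=\operatorname{sgn}\beta_0\big)\to1$.

**Proof.** *Step 1: symmetry.* Put

$$q_0=E\sigma'(\eta),\qquad q_1=-E[\sigma''(\eta)\eta],\qquad q_2=E[\sigma'(\eta)\eta^2].$$

All three are of order $1/B$. Let $H=\{v\in\mathbb R^A:v^T\Sigma\beta_0=0\}$. For $v\in H$, the variable $x^Tv$ is independent of $(\eta,y)$. Hence

$$(\alpha\beta_0+v)^TI(\alpha\beta_0+v)=q_2\alpha^2+q_0v^T\Sigma v.$$

It follows that $|\alpha\beta_0+v|_B\asymp|\alpha|+\|v\|$, and that

$$\Delta=\tau\beta_0+\Delta',\qquad\tau=\frac1{nq_2}\sum_ir_i\eta_i,\qquad\Delta'\in H.$$

Call a random vector $V\in H$ spherical if its law is invariant under the $\Sigma$-isometries of $H$. For such a vector and a fixed $g$, concentration on the sphere gives

$$|g^TV|\le C\|g\|\,\|V\|\min\big(1,\sqrt{\zeta/s}\big)\tag{19}$$

with probability at least $1-2e^{-\zeta}$.

Let $b^*=\alpha\beta_0+v$, $v\in H$, be the MLE on $A$, set to zero if it does not exist. Extend each isometry of $H$ by fixing $\beta_0$, and let it act on the covariates by the inverse transpose. This preserves the law of $(x_A,y)$. The vectors $b^*$ and $\Delta$ transform equivariantly, and so do $b_k$ and $\bar b$ when computed on $A$. Their $H$-components are therefore spherical, as are linear combinations of them with invariant coefficients.

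By (10) and (11), $cN|b^\circ-b^*|_B^2\le4\lambda_2B^2|b^\circ-b^*|_B$ with probability tending to one. Hence

$$|b^\circ-b^*|_B\le C/N.\tag{20}$$

*Step 2: selection.* Eventually $N\ge C_0s$. To use Steps 4 and 5 of the previous proof, we need only check (13) when $B<1/(a\theta)$. Then $N\ge aC_0\Lambda$, and (11) gives the first assertion. By (11) and (19), $\|v\|_\infty\le C\sqrt{\Lambda/N}$. So (12) and (20) give the third.

For $j\notin A$, write $x_j=\pi_j^Tx_A+\xi_j$, where $\|\pi_j\|\le C$ and $\xi_j$ is normal and independent of $(x_A,y)$. With $r_i^\circ=y_i-\sigma(x_i^Tb^\circ)$,

$$\partial_jl(b^\circ)=-2\lambda_2\pi_j^Tb^\circ-\sum_i\xi_{ij}r_i^\circ .$$

By (17), $\sum_i(r_i^\circ)^2\le l(b^\circ)\le l(\beta_0)+1\le CN$. The Gaussian tail bound gives $\max_{j\notin A}|\partial_jl(b^\circ)|\le C\sqrt{N\Lambda}\le Cn\theta/C_0$ with probability tending to one. This proves (13).

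Thus $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0$ with probability tending to one, and $|\hat\beta-b^*|_B=O_p(1/N)$. We may now compute each $b_k$ on the true set $A$, so that it depends on fold $k$ only.

*Step 3: the noise variance.* Put $\rho=\sqrt{s/N}\to0$, and write $b_k=\alpha_k\beta_0+v_k$ with $v_k\in H$. Let $\Delta'_k$ be the analogue of $\Delta'$ on fold $k$. By (11),

$$|\alpha_k-1|+\|v_k\|=O_p(\rho),\qquad\|v_k-\Delta_k'\|=O_p(\rho^2).\tag{21}$$

Independence and (19) give $v_j^T\Sigma v_k=O_p(\rho^2/\sqrt s)=o_p(N^{-1/2})$ for $j\ne k$.

Let $S(\cdot,\cdot)$ be the empirical second-moment form on fold $k+1$. For $j=2,3$ put $f_j=b_k-(\alpha_k/\alpha_{k+j})b_{k+j}\in H$. Row and column operations on a $2\times2$ determinant give the identity

$$\hat\omega_k=S(f_2,f_3)-\frac{S(f_2,b_{k+3})\,S(b_{k+2},f_3)}{S(b_{k+2},b_{k+3})}.$$

All these vectors are independent of fold $k+1$, so $S(b,b')=b^T\Sigma b'+O_p(\|b\|\|b'\|/\sqrt n)$ for each pair. Each factor in the numerator is therefore $o_p(B/\sqrt N)$, and the denominator is of order $B^2$. It follows that

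$$\hat\omega_k=\omega_k+o_p(N^{-1/2}),\qquad\omega_k=v_k^T\Sigma v_k.\tag{22}$$

*Step 4: the length.* Condition on $b_k$. At $(\phi,\omega)=(1/\alpha_k,\omega_k)$ we have $T=\eta+\xi+(y-\frac12)\varsigma$. Here $\varsigma=\omega_k/\alpha_k^2$, and $\xi\sim N(0,\varsigma)$ is independent of $(\eta,y)$. Given $\eta$ and $T$, the odds of $y=1$ are

$$e^\eta\exp\Big\{\frac{(T-\eta+\varsigma/2)^2-(T-\eta-\varsigma/2)^2}{2\varsigma}\Big\}=e^T.$$

The odds are trivially $e^T$ when $\varsigma=0$. Hence $\psi(y,T)=\{y-\sigma(T)\}T$ has mean exactly zero.

The first two derivatives of $\psi(y,\cdot)$ at $\eta+t$ are bounded by $C|r|(1+|\eta|)e^{2|t|}$, and $E[|r|e^{|\eta|/2}]\le C/B$. Thus $E\{\psi(y,T)-r\eta\}^2\le C\varsigma/B$ for $\varsigma\le1$, and

$$\Psi_k(1/\alpha_k,\omega_k)=\sum_{i\in\text{fold }k+1}r_i\eta_i+o_p(\sqrt N).$$

Now consider $|\phi-1|,|\omega|\le\sqrt\rho$. Put $Y=1+|\eta|+|\xi_0|$, where $\xi_0$ is $x^Tv_k$ standardized (zero if $v_k=0$). On an event for $b_k$ whose probability tends to one, both $T-\eta$ and $\partial_\phi T-\eta$ are bounded by $C\sqrt\rho\,Y$. So $\partial_\phi\psi(y,T)$ differs from $r\eta-\sigma'(\eta)\eta^2$ by at most $C\sqrt\rho\,|r|Y^3e^{C\sqrt\rho Y}$, which has mean $o(1/B)$. Uniformly on this neighborhood, we obtain

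$$\partial_\phi\Psi_k=-nq_2/4+o_p(N),\qquad\partial_\omega\Psi_k=O_p(N).$$

Together with (22), this shows that $\Psi_k(\cdot,\hat\omega_k)$ has exactly one root within $\sqrt\rho$ of 1, with probability tending to one. That root satisfies

$$\phi_k\alpha_k=1+\frac4{nq_2}\sum_{i\in\text{fold }k+1}r_i\eta_i+o_p(N^{-1/2}).$$

In particular $\phi_k-1=O_p(\rho)$. Averaging over $k$ and using (21), we get $\bar b=\bar\alpha\beta_0+\bar v$ with

$$\bar\alpha=1+\tau+o_p(N^{-1/2}),\qquad\|\bar v-\Delta'\|=O_p(\rho^2).$$

*Step 5: transferring the length to $\hat\beta$.* Write $\hat\beta=\hat\alpha\beta_0+\hat v$ with $\hat v\in H$, and let $g=\operatorname{sgn}\beta_0$. On the event of correct signs,

$$\hat\phi\hat\alpha-\bar\alpha=g^T(\hat\alpha\bar v-\bar\alpha\hat v)\big/g^T\hat\beta.$$

By (11), the spherical vector $\alpha\bar v-\bar\alpha v$ has norm $O_p(\rho^2)$. The vector $g$ is deterministic with norm $\sqrt s$, and $(\hat\alpha,\hat v)-(\alpha,v)=O_p(1/N)$. So (19) shows that the numerator is $O_p(s/N)$. The denominator is $\hat\alpha\|\beta_0\|_1+O_p(\rho)$, and $\|\beta_0\|_1\ge6B\theta s\ge s\sqrt{\Lambda/N}$. The ratio is therefore $O_p((N\Lambda)^{-1/2})=o_p(N^{-1/2})$.

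Consequently $\hat\phi\to1$ in probability, which proves part 2. Moreover,

$$\hat\phi\hat\beta-\beta_0-\Delta=o_p(N^{-1/2})\beta_0+(\hat\phi-1)\Delta'+\hat\phi(\hat v-\Delta').$$

Apply the functional $\sqrt n\,\mathbf e^TI_A^{1/2}$. It is $O(\sqrt N)$ at $\beta_0$ and has norm $O(\sqrt N)$ on $H$. By (19), its value is $O_p(1)$ at $\Delta'$ and $O_p(\sqrt N\rho^2/\sqrt s)=O_p(\rho)$ at $v-\Delta'$. Its value at $\hat v-v$ is $O_p(N^{-1/2})$. The right side thus contributes $o_p(1)$, and the central limit theorem for $\Delta$ proves part 1. ∎

For example, suppose all active coefficients equal $\pm1$, so that $B=\sqrt s$. With $\theta=1/(6\sqrt s)$, (A4) reduces to $n\ge Cs\Lambda$. Theorem 2 then applies for $n\gg s^{3/2}$, while the separation boundary is $n\asymp s^{3/2}$.

### 3.3 The sharpness of the conditions

**Theorem 3 (The bias).** Let $x$ be as in Theorem 2, with $\|\beta_0\|\ge1$, $s\to\infty$ and $Bs/n\to0$. The oracle MLE $b^*=\alpha\beta_0+v$ satisfies

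$$\alpha-1=\frac1{nq_2}\Big\{\sum_ir_i\eta_i+\frac{sq_1}{2q_0}+o_p(s)\Big\}.\tag{23}$$

If $\Sigma$ is the identity, then

$$\|b^*\|-B=\frac B{nq_2}\Big\{\sum_ir_i\eta_i+\frac s2+o_p(s)\Big\}.\tag{24}$$

Consequently, under the hypotheses of Theorem 2, the unscaled $\hat\beta$ satisfies (3) for all sequences $\mathbf e$ if and only if $Bs^2/n\to0$.

**Proof.** By (11), $|b^*-\beta_0-\Delta'|_B=O_p(\rho^2+N^{-1/2})=o_p(\rho)$. Apply (8) in the direction $\beta_0$, with $\zeta=s$, radius $C\rho$ and $\epsilon\to0$ slowly. Since $\beta_0^T\nabla l(b^*)=0$,

$$nq_2(\alpha-1)=\sum_ir_i\eta_i-\sum_i\{\sigma(\eta_i+x_i^T\Delta')-\sigma(\eta_i)\}\eta_i+o_p(s).\tag{25}$$

In a $\Sigma$-orthonormal basis of $H$, the covariates form an $n\times(s-1)$ standard Gaussian matrix $X$ that is independent of all $(\eta_i,y_i)$. Put $\mathbf r=(r_i)$ and $g=X^T\mathbf r$. Then $x_i^T\Delta'=(Xg)_i/(nq_0)$. Gaussian conditioning gives the representation

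$$Xg=\frac{\|g\|^2}{\|\mathbf r\|^2}\mathbf r+\|g\|\Big(\xi-\frac{\mathbf r^T\xi}{\|\mathbf r\|^2}\mathbf r\Big),$$

where $\xi$ is a standard Gaussian vector independent of $g$ and all $(\eta_i,y_i)$. We have $\|\mathbf r\|^2=nq_0(1+o_p(1))$ and $\|g\|^2/\|\mathbf r\|^2\sim\chi^2_{s-1}$. Hence

$$x_i^T\Delta'=\mu_1r_i+\mu_2\xi_i,\qquad\mu_1=O_p(\rho^2),\qquad\mu_2^2=\frac s{nq_0}(1+o_p(1)).$$

Expand the second sum in (25) by Taylor's formula. The linear terms are $O_p(\rho\sqrt N)=O_p(\sqrt s)$. The leading quadratic term is

$$\frac{\mu_2^2}2\sum_i\sigma''(\eta_i)\eta_i\xi_i^2=-\frac{sq_1}{2q_0}+o_p(s).$$

All other terms are $O_p(N\rho^3)=o_p(s)$, because $|\sigma'''(\eta+t)|\le\sigma'(\eta)e^{|t|}$. This proves (23).

For identity covariance, $\|b^*\|^2=\alpha^2B^2+\|v\|^2$ and $\|v\|^2=(1+o_p(1))s/(nq_0)$. Gaussian integration by parts gives $q_1=q_0-q_2/B^2$, and (24) follows.

For the last statement, sufficiency is Theorem 1. For necessity, take $\mathbf e=I_A^{1/2}\beta_0/\sqrt{q_2}$. The statistic in (3) is then $\sqrt{nq_2}(\alpha-1)+o_p(1)$. Along a subsequence with $s^2/N\ge c$, (23) shows that it is an asymptotically standard normal variable plus a positive shift of order $s/\sqrt N$. So (3) fails. ∎

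The bias $Bs/(2nq_2)\asymp B^2s/n$ in (24) is exactly the value predicted in [17, Section 2.2.1]. There it was derived for fixed $B$, by letting $s/n$ tend to a constant and then letting that constant tend to zero. Here $B$ may grow at any rate with $Bs=o(n)$.

For completeness, a routine Fano argument, in the spirit of [14], shows that (A4) with $\Lambda=\log d$ has the right order when $s\le d^{1-c}$.

**Proposition 1.** Let $x$ be standard Gaussian, $B\ge1$, $2\le s\le d/16$ and $L=\log(d/s)$. Suppose $\theta\le1/(2\sqrt s)$ and $\theta\le c(\sqrt{L/(nB)}+\sqrt sL/n)$, with $c$ a small absolute constant. Then every selection rule fails with probability at least $1/2$ for some $\beta_0$ of norm $B$ with exactly $s$ nonzero entries, each at least $B\theta$.

**Proof.** Put $\epsilon=\theta\sqrt{s-1}$ and $\beta_0=B(\sqrt{1-\epsilon^2}\,e_1+\theta\sum_{j\in J}e_j)$, where $J\subset\{2,\dots,d\}$ has $s-1$ elements. There are at least $e^{(s-1)L}$ such models. Compare each with the model whose logit is $Re_1^Tx/\sqrt{1-\epsilon^2}$, where $R=\min(B,1/\epsilon)$. This logit equals $Rz+\xi$, with $\xi$ centered normal, independent of $(z,y)$, and of variance at most $2R^2\epsilon^2\le2$.

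If $R=B$, the Kullback–Leibler divergence per observation is at most $E[\sigma'(Bz)e^{|\xi|}\xi^2]\le CB\epsilon^2$. If $R<B$, it is at most the expected loss of the comparison model, which is at most $2Ee^{-\tilde y(Rz+\xi)/2}\le C\epsilon$. The mutual information between a uniform $J$ and the data is thus at most $Cn\min(B\epsilon^2,\epsilon)\le(s-1)L/4$. Fano's inequality finishes the proof. ∎

## 4. Conclusion

The oracle property of AEN-LR does not require the Fisher information to stay bounded below. With weights computed from normalized fits, it holds for $Bs^2=o(n)$. For Gaussian designs, the only obstacle beyond that point is an inflation of the length of the estimate. Removing it gives efficient normality of every contrast for $Bs=o(n)$, which is within an arbitrarily slowly growing factor of the separation boundary.

These gains have a price. We assume sub-Gaussian covariates where [1] needs only a third-moment condition, the exponent $\gamma$ grows logarithmically, and $\theta$ must be chosen to satisfy (A4). We do not know whether the range $Bs=o(n)$ can be reached for all designs satisfying (A1)–(A3) when $B$ diverges.
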